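# Complex Fiducial Inference: Finite-Sample Validity for Every Analytic Inverse Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended fiducial inference passes imputed errors through an inverse of the data generating equation. Its aim is inference on any function of the parameters without a problem-specific reference distribution. With real errors, however, the resulting intervals can have coverage near zero. We show that a version of the scheme is valid in finite samples when the errors are imputed in complex space. For regression with additive Gaussian noise, we give one set of complex error vectors whose image under any analytic inverse function is a confidence set. The coverage bound holds for all sample sizes, dimensions and parameter values, and it involves no curvature constant. Calibration uses the chi-square law with as many degrees of freedom as the target has coordinates. Under smoothness conditions, the intervals have asymptotically efficient length whenever $p/n\to0$. The same argument gives a finite-sample counterpart of Wilks' theorem for every analytic hypothesis, singular or not.

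## 1 Introduction

Liang, Kim and Sun [15] proposed extended fiducial inference (EFI) as a way to automate statistical inference. One imputes the errors realized in the data, maps them to parameter values by an inverse function $G$, and evaluates the function of interest $b$ on the output. Their program has three ambitions. The user should be free to choose $G$. Singular hypotheses, such as the absence of mediation, should need no special theory. Finally, as conjectured at the end of their Section 7, validity should require only $p/n\to0$, where $p$ is the number of parameters and $n$ the sample size.

These ambitions cannot all be met by percentiles of the extended fiducial distribution (see Section 2). This paper meets them, for Gaussian noise and analytic models, by changing the errors that are imputed. Our contributions are as follows.

- *Validity for every analytic inverse function.* If an analytic estimating equation has at most one root in a pseudoconvex search region, it yields a confidence set with guaranteed coverage for all $n$ and $p$ (Theorem 3.3).
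- *One reference distribution for all analytic hypotheses.* Every analytic hypothesis of codimension $k$ about a Gaussian mean has a finite-sample test calibrated by $\chi^2_k$, whatever its singularities and its ambient dimension (Theorem 3.2). For asymptotically normal estimators, the level holds uniformly over all such hypotheses (Corollary 6.1).
- *Efficiency when $p/n\to0$.* The guarantee costs nothing to first order in smooth nonlinear least squares with $p=o(n)$. The same holds in index regression with any design whose maximal leverage is $o(1/\log n)$ (Theorems 5.1 and 5.2).

Section 2 describes the method and earlier work. Section 3 proves validity, and Section 4 bounds the size of the confidence set. Section 5 treats two classes of regression models, Section 6 treats singular hypotheses, and Section 7 discusses limitations.

## 2 Frequentist, Fiducial, and Complex Fiducial Inference

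Consider the model

$$
Y=f(\theta^*)+\sigma Z,\qquad Z\sim N(0,I_n),\quad \theta^*\in\Theta\cap\mathbb R^p, \tag{1}
$$

where the fixed covariates are absorbed into $f$. The set $\Theta\subset\mathbb C^p$ is open. The mean $f:\Theta\to\mathbb C^n$ and the target $b:\Theta\to\mathbb C^k$, with $1\le k\le n$, are holomorphic and take real values at real points. We assume $\sigma$ is known, except in Remark 1.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator norms. The transpose $A^T$ involves no conjugation, and $A^H$ is the conjugate transpose.

**Frequentist Methods.** Wald and likelihood ratio intervals rely on linearization. Its bias can dominate once $p^2/n$ is not small [16], and the chi-square limit can fail at singularities [7]. Exact joint regions for $\theta$ exist [11], but projecting one onto a scalar target costs $p$ degrees of freedom instead of one.

**Extended Fiducial Inference.** An inverse function satisfies $G(f(\theta))=\theta$, so that $\theta^*=G(Y-\sigma Z)$. EFI reports the law of $b(G(Y-\sigma z))$ for imputed real errors $z$.

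In a linear model with $X^TX=nI_p$, the fiducial law of $\theta$ is $N(\hat\theta,\sigma^2I_p/n)$. Take $b(\theta)=\theta^T\theta$ and $b(\theta^*)=1$. A fiducial draw of $b$ then equals $1+2\sigma^2p/n+O_P(n^{-1/2})$. Hence the coverage of percentile intervals tends to zero when $p/\sqrt n\to\infty$. This is Stein's example [21].

**Complex Fiducial Inference.** Fix $r,R>\sqrt{k+2}$, and put

$$
K=\{\xi\in\mathbb C^n:\ |\mathrm{Re}\,\xi|\le r,\ |\mathrm{Im}\,\xi|\le R\},\qquad
\alpha_0=P(\chi^2_k>r^2)+P(\chi^2_k>R^2). \tag{2}
$$

Draw $Z'\sim N(0,I_n)$ independently of $Y$. We impute the errors $z\in K-iZ'$ and report the real values taken by $b(G(Y-\sigma z))$. Equivalently, we evaluate $b\circ G$ on $\tilde Y-\sigma K$, where

$$
\tilde Y=Y+i\sigma Z'.
$$

The radii of $K$ do not grow with $n$ or $p$, so for large $n$ the true error vector almost never belongs to $K-iZ'$. Nevertheless, the reported set contains $b(\theta^*)$ with probability at least $1-\alpha_0$.

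**Related Works.**

*Fiducial inference.* The general frequentist justification of generalized fiducial inference [10] is asymptotic. The false confidence theorem [2] shows that continuous data-dependent distributions cannot be calibrated for all hypotheses.

*Curved and singular hypotheses.* Bounds for Wald statistics at singular points are given in [8, 9]. Andrews and Mikusheva [1] bound the minimum distance statistic through the curvature of the null set. Their critical value approaches the projection value as the curvature grows. Bei and Navjeevan [3] obtain uniform asymptotic validity near a critical point with nonsingular Hessian, and justify the chi-square cutoff in certain two-dimensional cases. Universal inference [23] is valid in finite samples, but uses sample splitting and a larger threshold.

*Growing dimension.* The jackknife reaches $p\approx n^{2/3}$ for estimating equations [16]. Higher-order corrections reach nearly linear dimension for smooth functionals of a mean [5, 14]. The coverage they provide rests on a normal approximation, whose error depends on smoothness and dimension.

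*Complex Gaussian noise.* Adding imaginary noise to remove bias is due to Stefanski [20]. The closest mathematical work is that of Klartag [13]. Using Eldan's stochastic localization, he decomposes a complex Gaussian measure into Gaussians of rank at most $k$ centered on a regular fiber of a holomorphic map, and deduces a tube inequality. For such fibers, Theorem 3.1 below follows from his Theorem 3.3.

Our proof uses a maximum principle instead of a stochastic process. It covers all analytic sets of codimension at most $k$, and also complements of pseudoconvex sets. The latter extension is what allows us to treat inverse functions, which are rarely defined on the whole space.

## 3 Complex Fiducial Inference

### 3.1 A Rank Reduction Principle

For a real $C^2$ function $v$, let $\Delta_uv(a)$ be the Laplacian at $\zeta=0$ of the function $\zeta\mapsto v(a+\zeta u)$ on $\mathbb C$. We call $v$ *strictly plurisubharmonic along* a complex subspace $E$ at $a$ if $\Delta_uv(a)>0$ for all nonzero $u\in E$.

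An open set is *pseudoconvex* if it has a continuous plurisubharmonic exhaustion, meaning such a function with compact sublevel sets. It then has a smooth strictly plurisubharmonic exhaustion [12, Theorem 2.6.11]. Convex open sets and their biholomorphic images are pseudoconvex.

The next definition is a local maximum property of the kind studied in [19].

**Definition 3.1.** A closed set $F\subset\mathbb C^n$ has property $(M_k)$ if the following holds for every $a\in F$ and every complex subspace $E$ of dimension $k+1$. No function that is strictly plurisubharmonic along $E$ at $a$ has a local maximum on $F\cap(a+E)$ at $a$.

**Lemma 3.1.** *Let $\Omega\subset\mathbb C^n$ be pseudoconvex and let $k\ge1$. Let $V$ be a relatively closed analytic subset of $\Omega$, possibly empty, of codimension at most $k$ at each of its points. Then $F=V\cup\Omega^c$ has property $(M_k)$.*

*Proof.* The set $F$ is closed because $\Omega\setminus V$ is open. We use the following fact.

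$(\ast)$ A strictly plurisubharmonic function $v$ has no local maximum on an analytic set at a point where that set has positive dimension.

Indeed, the set contains a nonconstant holomorphic disc $\gamma$ centered at the point [6]. The function $v\circ\gamma$ is subharmonic, so a local maximum would make it locally constant. But its Laplacian is positive wherever $\gamma'\ne0$.

Now suppose that $a$, $E$ and $v$ violate Definition 3.1. If $a\in V$, then $V\cap(a+E)$ has dimension at least $(n-k)+(k+1)-n=1$ at $a$. This contradicts $(\ast)$, applied within $a+E$.

If $a\notin\Omega$, translate so that $a=0$, and replace $E$ by a two-dimensional subspace of it. For $z\in E$, Taylor's formula gives

$$
v(z)=v(0)+\mathrm{Re}\,q(z)+\tfrac14\Delta_zv(0)+o(|z|^2),
$$

where $q$ is a holomorphic polynomial with $q(0)=0$. For small $\rho>0$, we therefore have $v>v(0)$ on

$$
T=\{z\in E:\ 0<|z|\le\rho,\ \mathrm{Re}\,q(z)\ge0\}.
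$$

Since $0$ is a local maximum on $F\cap E$, we get $T\subset\Omega$ for small $\rho$. If $q\equiv0$, this inclusion remains true after replacing $q$ by a nonzero linear form. So we may assume that $q$ is nonconstant. By the open mapping theorem, there are points $z_t\to0$ with $q(z_t)=t$ as $t\downarrow0$.

Let $u$ be a smooth strictly plurisubharmonic exhaustion of $\Omega$. For $t>0$, the compact set $\{z\in E:|z|\le\rho,\ q(z)=t\}$ lies in $T$. By $(\ast)$, the maximum of $u$ on this set is attained where $|z|=\rho$. Thus, for small $t$,

$$
u(z_t)\le\max\{u(z):z\in T,\ |z|=\rho\}<\infty .
$$

The points $z_t$ stay in a compact subset of $\Omega$. Hence $0\in\Omega$, a contradiction. ∎

Let $W=Z+iZ'$. For a Hermitian matrix $\Sigma\succeq0$, put $\xi_\Sigma=\Sigma^{1/2}W$. This Gaussian vector is characterized by $\mathbb E\,\xi_\Sigma\xi_\Sigma^H=2\Sigma$ and $\mathbb E\,\xi_\Sigma\xi_\Sigma^T=0$. Let $\mathcal S_k$ be the set of matrices $0\preceq\Sigma\preceq I$ of rank at most $k$.

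**Theorem 3.1.** *Suppose that $F$ has property $(M_k)$. For every $\mu\in F$, every $0\preceq\Sigma_0\preceq I$ and every open set $B\subset\mathbb C^n$,*

$$
P(\mu+\xi_{\Sigma_0}\in B)\ \le\ \sup_{a\in F,\ \Sigma\in\mathcal S_k}P(a+\xi_\Sigma\in B). \tag{3}
$$

*Proof.* Let $\beta$ be the right side of (3). Take a smooth compactly supported function $\varphi$ with $0\le\varphi\le1_B$, and set $\Phi(a,\Sigma)=\mathbb E\varphi(a+\xi_\Sigma)$. This function and all its derivatives in $a$ are bounded and jointly continuous. For $\varepsilon>0$, the function

$$
\Phi(a,\Sigma)-\varepsilon|a|^2-3\varepsilon\,\mathrm{tr}\,\Sigma
$$

therefore attains its maximum over $F\times\{0\preceq\Sigma\preceq I\}$. Let $(a,\Sigma)$ be a maximizer. We show that $\Sigma\in\mathcal S_k$.

Let $u\ne0$ belong to the range of $\Sigma$. For small $s>0$, the matrix $\Sigma_s=\Sigma-suu^H$ is feasible. Moreover, $\xi_\Sigma$ has the law of $\xi_{\Sigma_s}+\sqrt s\,\zeta u$, where $\zeta$ is independent of $\xi_{\Sigma_s}$ and has independent standard normal real and imaginary parts. Taylor expansion gives

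$$
\Phi(a,\Sigma)-\Phi(a,\Sigma_s)=\frac s2\,\Delta_u\Phi(a,\Sigma)+o(s).
$$

By maximality, the left side is at least $3\varepsilon s|u|^2$. Hence $\Delta_u\Phi(a,\Sigma)\ge6\varepsilon|u|^2$.

Put $v=\Phi(\cdot,\Sigma)-\varepsilon|\cdot|^2$. Since $\Delta_u|\cdot|^2=4|u|^2$, the function $v$ is strictly plurisubharmonic at $a$ along the range of $\Sigma$. It also attains its maximum over $F$ at $a$. Property $(M_k)$ therefore forces $\mathrm{rank}\,\Sigma\le k$. Consequently,

$$
\Phi(\mu,\Sigma_0)-\varepsilon|\mu|^2-3\varepsilon n\le\Phi(a,\Sigma)\le\beta .
$$

Let $\varepsilon\downarrow0$, and then take the supremum over $\varphi$. ∎

A complex Gaussian vector of rank $k$ has $2k$ real degrees of freedom. The next lemma, proved in the Appendix, shows that its real part costs only $k$ of them in the tail.

**Lemma 3.2.** *If $\Sigma\in\mathcal S_k$ and $x\ge k+2$, then $P(|\mathrm{Re}\,\xi_\Sigma|^2>x)\le P(\chi^2_k>x)$.*

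**Theorem 3.2.** *Let $\Omega$ and $V$ be as in Lemma 3.1, and let $\tilde Y=\mu+\sigma\xi_{\Sigma_0}$ with $0\preceq\Sigma_0\preceq I$. If $\mu\in V$ or $\mu\notin\Omega$, then*

$$
P\big(\tilde Y-\sigma K\subset\Omega\setminus V\big)\le\alpha_0 .
$$

*Proof.* Rescale so that $\sigma=1$. The set $B=\{y:y-K\subset\Omega\setminus V\}$ is open because $K$ is compact. If $a\in V\cup\Omega^c$ and $\xi\in K$, then $a\in(a+\xi)-K$, so $a+\xi\notin B$. Lemma 3.1 and Theorem 3.1 give

$$
P(\tilde Y\in B)\le\sup_{\Sigma\in\mathcal S_k}P(\xi_\Sigma\notin K).
$$

The real and imaginary parts of $\xi_\Sigma$ have the same law. Apply Lemma 3.2 to each. ∎

The bound is essentially attained. If $\Omega=\mathbb C^n$, $\Sigma_0=I$, and $V$ is defined by $k$ independent real linear equations, the probability equals $\alpha_0-P(\chi_k^2>r^2)P(\chi_k^2>R^2)$.

### 3.2 Confidence Sets from Inverse Functions

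An inverse function is usually specified by an estimating equation and a region in which to look for its root.

**Assumption 1.** There are a pseudoconvex open set $\mathcal U\subset\Theta\times\mathbb C^n$ and a holomorphic map $\psi:\mathcal U\to\mathbb C^p$ with the following properties.

(i) For each $y$, at most one $\theta$ satisfies $(\theta,y)\in\mathcal U$ and $\psi(\theta,y)=0$. When it exists, call it $G(y)$. Let $\Omega$ be the set of such $y$.

(ii) If $\theta\in\Theta$ is real and $f(\theta)\in\Omega$, then $G(f(\theta))=\theta$.

The root need not exist for all data, and the set $\Omega$ need not be known. Uniqueness alone gives $\Omega$ the geometry required by Theorem 3.2.

**Lemma 3.3.** *Under Assumption 1(i), the set $\Omega$ is open and pseudoconvex, and $G$ is holomorphic on it.*

*Proof.* Let $y_0\in\Omega$. Then $G(y_0)$ is an isolated zero of the equidimensional holomorphic map $\psi(\cdot,y_0)$, so it has positive multiplicity. By Rouché's principle, any small ball about $G(y_0)$ contains a zero of $\psi(\cdot,y)$ for all $y$ close enough to $y_0$. Thus $\Omega$ is open and $G$ is continuous.

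The graph of $G$ is the analytic set $\{\psi=0\}$. A continuous map with an analytic graph is holomorphic [17], so $G$ is holomorphic.

Let $u$ be a continuous plurisubharmonic exhaustion of $\mathcal U$. Then $y\mapsto u(G(y),y)$ is continuous and plurisubharmonic. Its sublevel sets are projections of the compact sets $\{u\le t\}\cap\{\psi=0\}$. It is therefore an exhaustion of $\Omega$. ∎

**Definition 3.2.** For a holomorphic map $\tau:\Omega\to\mathbb C^k$, the *complex fiducial set* is

$$
\mathcal C=\begin{cases}\tau(\tilde Y-\sigma K)\cap\mathbb R^k,&\text{if }\tilde Y-\sigma K\subset\Omega,\\ \mathbb R^k,&\text{otherwise.}\end{cases}
$$

For $0<\eta<1$, its nonrandomized version is

$$
\mathcal C_\eta=\{c\in\mathbb R^k:\ P(c\in\mathcal C\mid Y)\ge\eta\}.
$$

**Theorem 3.3.** *Suppose that Assumption 1 holds in model (1), and let $\tau=b\circ G$. For all $n$, $p$, $\sigma$ and $\theta^*$,*

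$$
P\big(b(\theta^*)\in\mathcal C\big)\ge1-\alpha_0,\qquad
P\big(b(\theta^*)\in\mathcal C_\eta\big)\ge1-\frac{\alpha_0}{1-\eta}.
$$

*Proof.* Let $V=\{y\in\Omega:\tau(y)=b(\theta^*)\}$. By Lemma 3.3, $\Omega$ is pseudoconvex and $V$ is defined by $k$ holomorphic equations. So $V$ has codimension at most $k$ at each of its points. By Assumption 1(ii), the mean $\mu=f(\theta^*)$ lies in $V\cup\Omega^c$.

The event $b(\theta^*)\notin\mathcal C$ is exactly the event $\tilde Y-\sigma K\subset\Omega\setminus V$. Since $\tilde Y=\mu+\sigma W$, Theorem 3.2 gives the first bound. The second follows from Markov's inequality applied to $P(b(\theta^*)\notin\mathcal C\mid Y)$. ∎

For a scalar target, $r=1.97$, $R=4$ and $\eta=0.01$ give coverage above 95%. More generally, for $\alpha\le0.05$, any $r$ above the normal quantile $z_{\alpha/2}$ gives coverage $1-\alpha$ once $R$ is large and $\eta$ is small.

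**Remark 1 (Unknown noise covariance).** Suppose that $Y'$ and $Y''$ are independent replicates with law $N(f(\theta^*),\Gamma)$, where $\Gamma\preceq2\sigma^2I$ is otherwise unknown. Put

$$
\tilde Y=\tfrac12(Y'+Y'')+\tfrac i2(Y'-Y'').
$$

Theorem 3.2 applies with $\Sigma_0=\Gamma/(2\sigma^2)$, so $\mathcal C$ keeps its coverage. Here $\mathcal C$ increases with $\sigma$. One may therefore replace $\sigma$ by an upper confidence bound and add the error probability of that bound to $\alpha_0$.

**Remark 2 (Why real sets fail).** Suppose that a random set $S\subset\mathbb R^n$ satisfies $P(\tau(\mu)\in\tau(S))\ge1-\alpha$ for all $\mu$ and all polynomials $\tau$. Taking $\tau(y)=(y-\mu)^T(y-\mu)$ shows that $S$ is a joint confidence region for $\mu$. If $S$ is a ball of fixed radius about $Y$, that radius must be at least of order $\sigma\sqrt n$. Over $\mathbb C$ the obstruction disappears, because the zero set of this $\tau$ is a hypersurface.

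## 4 Efficiency of Complex Fiducial Inference

We compare $\mathcal C$ with the Wald region of an oracle who knows the linearization of $\tau$ at the true mean. Let $Y=\mu+\sigma Z$, and let $\tau:\Omega\to\mathbb C^k$ be holomorphic. Let $B_t$ be a Brownian motion in $\mathbb C^n$ with $B_1=W$.

**Assumption 2.** The point $\mu$ lies in an open set $\Omega_0\subset\Omega$. The value $\tau(\mu)$ and the Jacobian $A=D\tau(\mu)$ are real, the matrix $S=(AA^T)^{1/2}$ is invertible, and

$$
\sup_{y\in\Omega_0}\|S^{-1}(D\tau(y)-A)\|\le\varepsilon,\qquad
P\big(\mu+\sigma B_t-\sigma K\subset\Omega_0\ \text{for all }t\le1\big)\ge1-\delta .
$$

**Theorem 4.1.** *Under Assumption 2, for every $m>0$, with probability at least $1-\delta-m^{-2}$,*

$$
\mathcal C\subset\Big\{c:\ \big|S^{-1}\big(c-\tau(\mu)-\sigma AZ\big)\big|\le\sigma\big[r+\varepsilon(r+R+m\sqrt{2k})\big]\Big\}. \tag{4}
$$

*The same inclusion holds for $\mathcal C_\eta$ with probability at least $1-(\delta+m^{-2})/\eta$.*

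*Proof.* Put $\rho(y)=S^{-1}\{\tau(y)-\tau(\mu)-A(y-\mu)\}$, and let $\mathcal E$ be the event in Assumption 2. Since $\rho$ is holomorphic, $\rho(\mu+\sigma B_t)$ is a local martingale until the path leaves $\Omega_0$. On $\Omega_0$, the squared Frobenius norm of $D\rho$ is at most $k\varepsilon^2$. Localization, Itô's isometry and Fatou's lemma give

$$
\mathbb E\big[|\rho(\tilde Y)|^2\,1_{\mathcal E}\big]\le2k\sigma^2\varepsilon^2 .
$$

So with probability at least $1-\delta-m^{-2}$, the event $\mathcal E$ holds and $|\rho(\tilde Y)|\le\sigma\varepsilon m\sqrt{2k}$. The set $K$ is convex and contains $0$. Integrating $D\rho$ along segments then yields

$$
|\rho(\tilde Y-\sigma\xi)|\le\sigma\varepsilon(r+R+m\sqrt{2k}),\qquad\xi\in K .
$$

If $c=\tau(\tilde Y-\sigma\xi)$ is real, taking real parts gives

$$
S^{-1}\big(c-\tau(\mu)-\sigma AZ\big)=-\sigma S^{-1}A\,\mathrm{Re}\,\xi+\mathrm{Re}\,\rho(\tilde Y-\sigma\xi).
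$$

Since $\|S^{-1}A\|=1$, this proves (4).

The right side of (4) is determined by $Y$. It therefore contains $\mathcal C_\eta$ whenever the conditional probability given $Y$ that (4) fails is below $\eta$. Markov's inequality completes the proof. ∎

No factor of $n$ or $p$ multiplies $\varepsilon$ in (4). It is enough that the derivative be nearly constant along the Brownian path.

## 5 Illustrative Examples

In this section $k=1$. The constants $r,R,\eta$ and $L\ge1$ are fixed, $\sigma\le L$, and $C$ denotes constants depending only on $L$. Write $\mu=f(\theta^*)$ and $J=Df(\theta^*)$. The Cramér–Rao bound for $b(\theta^*)$ is

$$
s_n^2=\sigma^2\,Db(\theta^*)(J^TJ)^{-1}Db(\theta^*)^T .
$$

We will bound the diameter of the confidence set by $(1+o_P(1))\,2rs_n$. Letting $r\downarrow z_{\alpha/2}$, $R\uparrow\infty$ and $\eta\downarrow0$ slowly enough then gives the efficient length $2z_{\alpha/2}s_n$ to first order, with coverage at least $1-\alpha$ at every sample size.

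### 5.1 Nonlinear Least Squares

**Assumption 3.** The set $\Theta$ is convex, has diameter at most $L$, and contains the complex ball of radius $1/L$ about $\theta^*$. Moreover, $Db(\theta^*)\ne0$, and for all $\theta,\theta'\in\Theta$:

(i) $\|D^jf(\theta)\|\le L\sqrt n$ for $j=1,2,3$, and $\|D^2b(\theta)\|\le L|Db(\theta^*)|$;

(ii) $|Df(\theta)^T\{f(\theta)-f(\theta')\}|\ge(n/L)|\theta-\theta'|$.

Given (i), condition (ii) holds on a ball of dimension-free radius about any real point where $Df^TDf\succeq(2n/L)I$.

We use the normal equations. Define the seminorm $N(\nu)=\sup_{\theta\in\Theta}\|\sum_i\nu_iD^2f_i(\theta)\|$, and take

$$
\psi(\theta,y)=Df(\theta)^T\{y-f(\theta)\},\qquad
\mathcal U=\{(\theta,y):\theta\in\Theta,\ N(y-f(\theta))<n/L\}.
$$

**Theorem 5.1.** *Under Assumption 3, the coverage bounds of Theorem 3.3 hold for all $n$ and $p$. If $p/n\to0$, then $\mathcal C$ and $\mathcal C_\eta$ have diameter at most $(1+o_P(1))\,2rs_n$.*

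*Proof.* *Validity.* The biholomorphic map $(\theta,y)\mapsto(\theta,y-f(\theta))$ takes $\mathcal U$ onto a convex open set. Hence $\mathcal U$ is pseudoconvex. If $\theta$ and $\theta'$ are roots for the same $y$, then

$$
Df(\theta)^T\{f(\theta)-f(\theta')\}=\{Df(\theta)-Df(\theta')\}^T\{y-f(\theta')\}.
$$

The right side has norm at most $N(y-f(\theta'))\,|\theta-\theta'|$, so (ii) forces $\theta=\theta'$. Also, $\theta$ is a root for $y=f(\theta)$. Thus Assumption 1 holds.

*The derivative of $\tau$.* Let $\gamma=(p/n)^{1/4}$, and define

$$
N_1(w)=N(w)+|J^Tw|,\qquad\Omega_0=\{\mu+w:N_1(w)<\gamma n\}.
$$

By (i), $N_1(w)\le2L\sqrt n\,|w|$. By (ii), $\|(J^TJ)^{-1}\|\le L/n$. Put

$$
H=-\partial_\theta\psi=Df^TDf-\sum_i(y_i-f_i)D^2f_i .
$$

For $y\in\Omega_0$ and $|\theta-\theta^*|\le2L\gamma$, condition (i) gives

$$
N(y-f(\theta))\le C\gamma n,\qquad\|H-J^TJ\|\le C\gamma n .
$$

For small $\gamma$, the map $\theta\mapsto\theta+(J^TJ)^{-1}\psi(\theta,y)$ therefore has Lipschitz constant at most $1/2$ on this ball. It moves $\theta^*$ by at most $L\gamma$, so it has a fixed point in the ball. Hence $\Omega_0\subset\Omega$, and $|G(y)-\theta^*|\le2L\gamma$ on $\Omega_0$.

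Implicit differentiation gives $D\tau=Db\,H^{-1}Df^T$. Thus $\sigma|A|=s_n$, and on $\Omega_0$,

$$
|D\tau-A|\le C\gamma\,|Db(\theta^*)|/\sqrt n .
$$

Since $AJ=Db(\theta^*)$, we have $|A|\ge|Db(\theta^*)|/(L\sqrt n)$. So we may take $\varepsilon=C\gamma$ in Assumption 2.

*The exit probability.* We have $\mathbb E|J^TW|\le L\sqrt{2np}$. The variable $N(W)$ is the supremum of $|W^TD^2f(\theta)[u,v]|$ over $\theta\in\Theta$ and $|u|,|v|\le1$. This index set is a subset of $\mathbb R^{6p}$ of diameter at most $C$. On it, the vector $D^2f(\theta)[u,v]$ has norm and Lipschitz constant at most $C\sqrt n$. Dudley's entropy bound gives $\mathbb EN(W)\le C\sqrt{np}$.

The process $N_1(B_t)$ is a submartingale, so Doob's inequality yields

$$
P\Big(\sup_{t\le1}\sigma N_1(B_t)\ge\gamma n/2\Big)\le C\gamma .
$$

For $\xi\in K$ and large $n$, we also have $\sigma N_1(\xi)\le2L^2(r+R)\sqrt n<\gamma n/2$. Hence we may take $\delta=C\gamma$. Apply Theorem 4.1 with $m=\gamma^{-1/2}$. ∎

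### 5.2 Index Regression with an Arbitrary Design

Let $f_i(\theta)=g(x_i^T\theta)$ and $b(\theta)=a^T\theta$ with $a\ne0$. The design matrix $X$ has rank $p$ and maximal leverage

$$
h=\max_ix_i^T(X^TX)^{-1}x_i .
$$

Assumption 3 is unsuitable here. A complex ball of fixed radius in $\theta$ can reach the singularities of $g$ when $|x_i|$ is large.

**Assumption 4.** The function $g$ is holomorphic on a convex open set $\mathcal D\subset\mathbb C$ and is real at real points. On $\mathcal D$, it satisfies $\mathrm{Re}\,g'\ge1/L$ and $|g'|,|g''|\le L$. The discs of radius $1/L$ about the indices $x_i^T\theta^*$ lie in $\mathcal D$.

This covers every real-analytic link with positive derivative when the indices lie in a known bounded interval. One takes $\mathcal D$ to be a thin rectangle around that interval. For weights $w_i\in[1/L,L]$, set

$$
\Theta=\{\theta:x_i^T\theta\in\mathcal D\ \text{for all }i\},\qquad
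\mathcal U=\Theta\times\mathbb C^n,\qquad
\psi(\theta,y)=\sum_iw_ix_i\{y_i-g(x_i^T\theta)\}.
$$

**Theorem 5.2.** *Under Assumption 4, the coverage bounds of Theorem 3.3 hold for every design and every fixed choice of weights. If $h\log n\to0$, there is a randomized, data-driven version of $\mathcal C$ with the same coverage bound and with diameter at most $(1+o_P(1))\,2rs_n$.*

*Proof.* Reparametrize so that $X^TX=I$. Then $|x_i|\le\sqrt h$.

*Validity.* The set $\mathcal U$ is convex. Integrating $g'$ along segments gives

$$
\mathrm{Re}\,(\theta-\theta')^H\{\psi(\theta',y)-\psi(\theta,y)\}\ge L^{-2}|\theta-\theta'|^2 .
$$

So roots are unique, and Assumption 1 holds.

*Fixed weights.* On $\Omega$ we have

$$
DG=H^{-1}X^T\mathrm{diag}(w),\qquad H=\sum_iw_i\,g'(x_i^TG)\,x_ix_i^T .
$$

Here $\|H^{-1}\|\le L^2$, so $\|DG\|\le L^3$. Let $\gamma=(h\log n)^{1/4}$, which we may assume is below $1/L$. Define

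$$
M(y)=\max_i|x_i^T(G(y)-\theta^*)|,\qquad\Omega_0=\{y\in\Omega:M(y)<\gamma\}.
$$

On $\Omega_0$, the matrix $H$ is within $L^2\gamma$ of its value at $\mu$. Hence $|D\tau-A|\le C\gamma|a|$. Since $AJ=a^T$, we have $|A|\ge|a|/L$. So we may take $\varepsilon=C\gamma$.

The set $\{\theta:\max_i|x_i^T(\theta-\theta^*)|\le\gamma\}$ is a compact subset of $\Theta$. It follows that $\{y\in\Omega:M(y)\le\gamma\}$ is closed in $\mathbb C^n$. A continuous path starting in $\Omega_0$ therefore cannot leave $\Omega$ before $M$ reaches $\gamma$.

Stop the path $\mu+\sigma B_t$ when $M$ first reaches $\gamma/2$. The real and imaginary parts of each $x_i^T\{G(\mu+\sigma B_t)-\theta^*\}$ are then martingales with quadratic variation at most $\sigma^2L^6ht$. By the exponential martingale inequality, stopping occurs by time one with probability at most

$$
4n\exp\{-\gamma^2/(16\sigma^2L^6h)\}, \tag{5}
$$

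which tends to zero. Moving from any point of the path along a segment $-\sigma\xi$, with $\xi\in K$, changes $M$ by at most $\sigma L^3(r+R)\sqrt h$. This is below $\gamma/2$ for large $n$. Thus $\delta\to0$, and Theorem 4.1 bounds the diameter by $(1+o_P(1))\,2r\sigma|A|$, uniformly in the weights.

*Estimated weights.* The weights $w_i=g'(x_i^T\theta^*)$ give $\sigma|A|=s_n$. The vector $A$ is $C|a|$-Lipschitz in $w$ for the maximum norm. So it suffices to estimate these weights uniformly from independent data.

We split the data by Gaussian randomization, as in [18]. Let $U\sim N(0,I_n)$ be independent of everything else, and put $\kappa=(h\log n)^{1/8}$. Then

$$
Y^{(1)}=Y+\sigma U/\kappa,\qquad Y^{(2)}=Y-\kappa\sigma U
$$

are independent. They follow model (1) with noise levels $\sigma\sqrt{1+\kappa^{-2}}$ and $\sigma\sqrt{1+\kappa^2}$.

Add imaginary noise of the matching level to $Y^{(1)}$, and let $\tilde\theta$ be the root obtained with unit weights. Set $w_i=\mathrm{Re}\,g'(x_i^T\tilde\theta)$, or $w_i=1$ if there is no root. The bound (5) still tends to zero at the first noise level. Hence $\max_i|w_i-g'(x_i^T\theta^*)|\le L\gamma$ with probability tending to one.

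Finally, construct $\mathcal C$ from $Y^{(2)}$ with these weights. Conditionally on the first stage, the weights are fixed. Both the coverage bound and the diameter bound apply, and the second noise level is $(1+o(1))\sigma$. ∎

For designs with $h=O(p/n)$, the condition is $p=o(n/\log n)$. No sparsity and no distribution for the covariates are assumed.

## 6 Tests of Singular Hypotheses

Let $Y\sim N(\mu,\sigma^2I)$, and consider $H_0:\mu\in V$, with $\Omega$ and $V$ as in Lemma 3.1. By Theorem 3.2, rejecting when $\tilde Y-\sigma K\subset\Omega\setminus V$ gives a test of level $\alpha_0$. Only the codimension of $V$ enters the calibration.

At regular points there is no first-order loss of power. Suppose that $V$ is locally the zero set of a holomorphic map $\tau$ that is real at real points and has a Jacobian of rank $k$. As $\sigma\to0$, Assumption 2 holds on slowly shrinking balls with $\varepsilon,\delta\to0$. Theorem 4.1 then shows that the limiting local power is at least that of the Wald test with cutoff $r^2$.

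The level guarantee extends asymptotically to non-Gaussian models.

**Corollary 6.1.** *Let $\hat\theta_m$ estimate $\theta_m\in\mathbb R^d$, with $d\ge k$ fixed, and let $\hat\Gamma_m$ estimate its covariance. Suppose that, for some deterministic positive definite matrices $\Gamma_m$,*

$$
\Gamma_m^{-1/2}(\hat\theta_m-\theta_m)\Rightarrow N(0,I_d),\qquad
\Gamma_m^{-1/2}\hat\Gamma_m\Gamma_m^{-1/2}\to I_d\ \text{in probability}.
$$

*Let $(\Omega_m,V_m)$ be any sequence of pairs in $\mathbb C^d$ as in Lemma 3.1, with $\theta_m\in V_m$. With $K$ and $Z'$ taken in dimension $d$,*

$$
\limsup_{m\to\infty}P\big(\hat\theta_m+\hat\Gamma_m^{1/2}(iZ'-K)\subset\Omega_m\setminus V_m\big)\le\alpha_0 .
$$

*Proof.* Apply the map $y\mapsto\Gamma_m^{-1/2}(y-\theta_m)$, which preserves the hypotheses of Lemma 3.1. Write $\Gamma_m^{-1/2}\hat\Gamma_m^{1/2}=Q_mO_m$, where $O_m$ is real orthogonal and $Q_m\to I$ in probability. We have $O_mK=K$, and $O_mZ'$ is standard normal and independent of the data. The transformed random set is therefore $W_m-Q_mK$, with $(W_m,Q_m)\Rightarrow(W,I)$.

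By Skorokhod's representation, we may assume almost sure convergence. Define $K'$ and $\alpha_0'$ by (2), with radii $r'<r$ and $R'<R$ that exceed $\sqrt{k+2}$. With probability tending to one, $W_m-Q_mK$ contains $W-K'$. Theorem 3.2 bounds the limit superior by $\alpha_0'$. Let $r'\uparrow r$ and $R'\uparrow R$. ∎

Since the sequence of hypotheses is arbitrary, the bound is uniform over all of them. It applies to the mediation hypothesis $\beta\gamma=c$ with $k=1$, for any $c$ and any nonsingular covariance of the two estimators. It also applies to factor analysis, with $V$ the complex Zariski closure of the model and $k$ the usual degrees of freedom. In that model, the likelihood ratio statistic has nonstandard limits at singular points [7].

## 7 Discussion

We have shown that one set of imputed errors yields valid inference for every analytic target and every inverse function satisfying Assumption 1. The choice of inverse function affects the size of the confidence set, but not its guarantee. Under Assumption 3, the condition $p/n\to0$ proposed in [15] is needed only for efficiency.

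The results have four limitations.

1. The output is a confidence set, not the extended fiducial distribution. We prove nothing about the neural network algorithm of [15], whose inverse function is approximate and is fitted to the same data.
2. The finite-sample statements require additive Gaussian noise. For other models we have only Corollary 6.1.
3. The set is uninformative when the estimating equation has no root for some imputed error. Section 5 gives conditions under which this is rare.
4. Computing $\mathcal C$ exactly is in general a nonconvex problem.

The last limitation is eased by the fact that any outer approximation keeps the coverage. Suppose that $k=1$ and that one can certify $\tilde Y-\sigma K\subset\Omega$, with $|D\tau-D\tau(\tilde Y)|\le e$ on that set. Integration along segments shows that $\mathcal C$ lies in the interval

$$
\mathrm{Re}\,\tau(\tilde Y)\ \pm\ \sigma\big\{r\,|\mathrm{Re}\,D\tau(\tilde Y)|+R\,|\mathrm{Im}\,D\tau(\tilde Y)|+(r+R)e\big\}.
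$$

This requires one solution of the estimating equation and a derivative bound on a set whose radius does not depend on the dimension.

## Appendix: Proof of Lemma 3.2

The argument follows the method used for weighted sums of gamma variables in [4, 22].

*Reduction to a quadratic form.* The vector $\mathrm{Re}\,\xi_\Sigma$ has law $N(0,\mathrm{Re}\,\Sigma)$. Let $\Pi$ be the orthogonal projector onto a $k$-dimensional complex subspace containing the range of $\Sigma$. Then $\mathrm{Re}\,\Sigma\preceq\mathrm{Re}\,\Pi$. By monotonicity of eigenvalues, it suffices to treat $\Sigma=\Pi$.

Takagi's factorization of complex symmetric matrices gives an orthonormal basis $u_1,\dots,u_k$ of this subspace with $u_j^Tu_l=t_j\delta_{jl}$ and $t_j\in[0,1]$. Together with $u_j^Hu_l=\delta_{jl}$, this shows that the $2k$ real vectors $\mathrm{Re}\,u_j$ and $\mathrm{Im}\,u_j$ are mutually orthogonal. Their squared lengths are $\lambda_j=(1+t_j)/2$ and $1-\lambda_j$. Hence $|\mathrm{Re}\,\xi_\Pi|^2$ has the law of

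$$
Q=\sum_{j=1}^k\{\lambda_jg_j^2+(1-\lambda_j)\tilde g_j^2\},\qquad\lambda_j\in[1/2,1],
$$

where all $g_j$ and $\tilde g_j$ are independent standard normal variables. When every $\lambda_j$ equals one, $Q\sim\chi^2_k$. It remains to show that $P(Q\le x)$ is nonincreasing in each $\lambda_j$ for $x\ge k+2$.

*Differentiation.* Fix $j$ and let $\lambda=\lambda_j\in(1/2,1)$. Let $q$ be the density of

$$
Q^+=Q+\lambda E_1+(1-\lambda)E_2,
$$

where $E_1$ and $E_2$ are further independent $\chi^2_2$ variables. The characteristic function of $Q^+$ is $O(|t|^{-3})$, locally uniformly in $\lambda$. So $q\in C^1(\mathbb R)$, $q(0)=0$, and $q'$ is bounded and continuous in $(\lambda,x)$ for $\lambda$ in compact subintervals. For $s>0$,

$$
\partial_\lambda\frac{\mathbb Ee^{-sQ}}{s}
=\frac{2(2\lambda-1)\,s\,\mathbb Ee^{-sQ}}{(1+2\lambda s)(1+2(1-\lambda)s)}
=2(2\lambda-1)\,s\,\mathbb Ee^{-sQ^+}.
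$$

Integrating in $\lambda$ and using uniqueness of Laplace transforms, we obtain

$$
\partial_\lambda P(Q\le x)=2(2\lambda-1)\,q'(x). \tag{6}
$$

*Location of the mode.* The variable $Q^+$ is a sum of independent squared standard normal variables with positive coefficients $c_l$, and $\sum_lc_l=k+2$. Its law is self-decomposable, and self-decomposable laws are unimodal [24]. Differentiating its Laplace transform in $s$ gives

$$
xq(x)=\int_0^xq(x-u)\,\omega(u)\,du,\qquad\omega(u)=\tfrac12\sum_le^{-u/(2c_l)} .
$$

Since $\int_0^\infty\omega=k+2$, a mode $x_0$ satisfies $x_0q(x_0)\le(k+2)q(x_0)$. Thus $x_0\le k+2$, and $q'(x)\le0$ for $x\ge k+2$. Equation (6) and continuity at the endpoints $\lambda=1/2$ and $\lambda=1$ complete the proof. ∎

## References

1. Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. *Econometrica* 84.
2. Balch, M. S., Martin, R. and Ferson, S. (2019). Satellite conjunction analysis and the false confidence theorem. *Proc. R. Soc. A* 475.
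3. Bei, X. and Navjeevan, M. (2026). Inference under first-order degeneracy. arXiv:2602.07377.
4. Bock, M. E., Diaconis, P., Huffer, F. W. and Perlman, M. D. (1987). Inequalities for linear combinations of gamma random variables. *Canad. J. Statist.* 15.
5. Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.
6. Chirka, E. M. (1989). *Complex Analytic Sets*. Kluwer.
7. Drton, M. (2009). Likelihood ratio tests and singularities. *Ann. Statist.* 37.
8. Drton, M. and Xiao, H. (2016). Wald tests of singular hypotheses. *Bernoulli* 22.
9. Dufour, J.-M., Renault, E. and Zinde-Walsh, V. (2025). Wald tests when restrictions are locally singular. *Ann. Statist.* 53.
10. Hannig, J., Iyer, H., Lai, R. C. S. and Lee, T. C. M. (2016). Generalized fiducial inference: a review and new results. *J. Amer. Statist. Assoc.* 111.
11. Hartley, H. O. (1964). Exact confidence regions for the parameters in non-linear regression laws. *Biometrika* 51.
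12. Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.
13. Klartag, B. (2017). Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. arXiv:1702.02315.
14. Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.* 57.
15. Liang, F., Kim, S. and Sun, Y. (2024). Extended fiducial inference: toward an automated process of statistical inference. arXiv:2407.21622.
16. Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
17. Łojasiewicz, S. (1991). *Introduction to Complex Analytic Geometry*. Birkhäuser.
18. Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika* 110.
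19. Słodkowski, Z. (1986). Local maximum property and q-plurisubharmonic functions in uniform algebras. *J. Math. Anal. Appl.* 115.
20. Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18.
21. Stein, C. (1959). An example of wide discrepancy between fiducial and confidence intervals. *Ann. Math. Statist.* 30.
22. Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* 126.
23. Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proc. Natl. Acad. Sci. USA* 117.
24. Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class L. *Ann. Probab.* 6.
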